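\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\d}{{\rm d}}
\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}}
\newcommand{\Tm}{\mathbb{T}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mG}{\mathcal{G}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mN}{\mathcal{N}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\cart}{\operatorname{cart}}
\newcommand{\dist}{\operatorname{dist}}
\def\lto{\longrightarrow}
\def\leq{\leqslant}
\def\geq{\geqslant}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}
\newtheorem{defn}[lem]{Definition}

\title{Cartesian maps, homology, and the Dold--Thom theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We find the connected components of the spaces of Cartesian maps between compact manifolds. When the order of the minors is less than the dimension of the source, we also find their weak homotopy type. As in the theorem of Dold and Thom, it depends on the target only through its homology.

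\medskip\noindent\textbf{R\'esum\'e.}
Nous d\'eterminons les composantes connexes des espaces d'applications cart\'esiennes entre vari\'et\'es compactes, ainsi que leur type d'homotopie faible lorsque l'ordre des mineurs est inf\'erieur \`a la dimension de la source.

\medskip\noindent\textbf{Riassunto.}
Determiniamo le componenti connesse degli spazi di mappe cartesiane tra variet\`a compatte, e il loro tipo di omotopia debole quando l'ordine dei minori \`e inferiore alla dimensione del dominio.

\section{Introduction}

Throughout the paper, $\bar N$ is a compact connected Riemannian manifold of dimension $n\geq2$, with interior $N$ and possibly empty boundary. The target $M\subset\Rm^\nu$ is a closed connected manifold of dimension $m$. For $1\leq k\leq\min(m,n)$, Bernard and Bessi \cite{BB} introduced a set $\cart_k(N,M)$ of Cartesian maps and a set $\mG_k(N,M)$ of Young measures above them, on which $k$-convex integrals attain their minimum. We ask what these sets look like as topological spaces. The question has a variational meaning, because one can minimize in each component. We first fix the vocabulary.

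\medskip\noindent\textbf{Cartesian maps :}
Set $r_k(v)=1+\|v\|+\dots+\|\wedge_kv\|$. Let $\mE_k$ consist of the smooth forms on $M$ of degree less than $k$ and of the smooth closed $k$-forms. We denote by $X_k(N,M)$ the set of $u\in W^{1,1}(N,M)$ such that $r_k(\d u)\in L^1$ and
$$\d(u^*\chi)=u^*\d\chi\quad\text{in the sense of distributions, for all }\chi\in\mE_k .$$
For $k=\min(m,n)$ this says that the graph has no boundary over $N$, which is the definition of Giaquinta, Modica and Sou\v cek \cite{GMS}. The set $\cart_k(N,M)$ is obtained by requiring instead that $\int_NF(x,u,\d u)\,\d x=0$ for all $F\in\mN_k$. Here $\mN_k$ is the set of continuous integrands which are affine in the minors of order at most $k$, vanish for $x$ outside a compact subset of $N$, and have integral zero along all $C^1$ maps. We shall see that $\cart_k(N,M)$ is a union of components of $X_k(N,M)$, and that the two sets are equal when $N$ is a ball.

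\medskip\noindent\textbf{Convergence :}
We give $X_k(N,M)$ the complete distance
$$\dist(u,v)=\int_N|u-v|+\sum_{l=1}^k\|\wedge_l\d u-\wedge_l\d v\|\;\d x .$$
We say that $u_i\lto u$ weakly if $u_i\lto u$ in $L^1$ and the functions $r_k(\d u_i)$ are uniformly integrable.

\medskip\noindent\textbf{Coefficients :}
We set $A_l=H_l(M;\Zm)$ for $1\leq l\leq k$, with one exception: if $k<n$, then $A_k$ is $H_k(M;\Zm)$ modulo torsion.

\begin{thm}\label{type}
If $k<n$, then $X_k(N,M)$ has the weak homotopy type of the space of continuous maps from $\bar N$ to the product of Eilenberg--MacLane spaces $K(A_1,1)\times\dots\times K(A_k,k)$. In particular, at every base point,
$$\pi_j\big(X_k(N,M)\big)\cong\prod_{l=1}^kH^{l-j}(\bar N;A_l).$$
\end{thm}

Thus, for a ball $B^n$ of dimension $n>m$, we have
$$\pi_j\big(\cart_m(B^n,M)\big)\cong H_j(M;\Zm)\qquad\text{for all }j\geq1 .$$
By the theorem of Dold and Thom \cite{DT}, the space $\cart_m(B^n,M)$ has the weak homotopy type of the infinite symmetric product of $M$, whereas the space of smooth maps has that of $M$. The next statement includes the case $k=n$.

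\begin{thm}\label{comp}
For each $k\leq\min(m,n)$, there is a surjective map
$$c:X_k(N,M)\lto\prod_{l=1}^kH^l(\bar N;A_l)$$
whose fibres are the path components. If $u_i\lto u$ weakly in $X_k(N,M)$, then $c(u_i)=c(u)$ for large $i$. Each component contains a map such that $\wedge_l\d u\in L^q$ for all $l\leq k$ and all $q<1+1/l$.
\end{thm}

Each $u\in X_k(N,M)$ induces a linear map $u^*$ in de Rham cohomology, in the degrees $0,\dots,k$.

\begin{thm}\label{BB}
The set $\cart_k(N,M)$ is the union of those components of $X_k(N,M)$ on which $u^*$ is a linear combination of maps $f^*$ with $f:N\lto M$ smooth. The components of $\mG_k(N,M)$ are the preimages of these components. They are open and path connected.
\end{thm}

For the spaces $W^{1,p}(N,M)$, the components were found by Brezis and Li \cite{BL} in many cases and by Hang and Lin \cite{HL} in general, after the work of White \cite{Wh}. There the invariant is a homotopy class on a generic skeleton. We borrow from these papers the use of generic restrictions (see also \cite{BPV}) and the idea of shrinking the content of a ball to a point. For Cartesian maps, the homology class of the graph and its stability under weak limits are basic in \cite{GMS}, and Almgren \cite{Al} computed the homotopy groups of the space of all integral cycles. To our knowledge, neither the components nor the homotopy groups of the space of graphs had been determined.

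There are two difficulties. Linear interpolation destroys the integrability of minors, and smooth maps are not dense, even locally \cite{Ma,GMS,Mu}. The counterexamples to density are cones over loops which vanish as currents. We use singularities of this kind as a tool: they allow us to realize any chain map, up to homotopy, by a Cartesian map. This is done in section \ref{complexes}. In section \ref{families}, we approximate a continuous family by one which changes only in a few small balls at a time, in the spirit of Thurston's fragmentation \cite{Th}. Section \ref{bubbles} treats $k=n$ with the projections of Federer and Fleming \cite{FF}; in that case we do not compute the higher homotopy groups. The theorems are proved in section \ref{conclusion}, which also contains an application to minimizers and some examples. The Appendix lists the facts on currents that we use.

\subsection{Some algebra}

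The definition of $X_k$ makes sense for every $k$, and $X_n=X_{n+1}$. \emph{When $k=n$, we replace $k$ by $n+1$ until the end of the proof of Theorem \ref{comp}.}

Let $\bI_*(M)$ be the complex of integral currents, and let $Z$ be the group of integral $k$-cycles which vanish on closed forms. We define a chain complex $D$ by
$$D_l=\bI_l(M)\ \ (l<k),\qquad D_k=\bI_k(M)/Z,\qquad D_l=0\ \ (l>k).$$
By (A1) of the Appendix, $H_0(D)=\Zm$ and $H_l(D)=A_l$ for $1\leq l\leq\min(k,n)$.

For a finite cell complex $P$, let $\mH(P)$ be the set of homotopy classes of chain maps $C_*(P)\lto D$ which are augmented, meaning that they send vertices to $0$-currents of total multiplicity one. We choose once and for all a quasi-isomorphism to $D$ from a direct sum of free resolutions of the groups $H_l(D)$. Since $C_*(P)$ is free, this gives a bijection, natural in $P$,
\begin{equation}\label{alg}
\mH(P)\cong\prod_{l\geq1}H^l\big(P;H_l(D)\big).
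\end{equation}

Given simplicial complexes $K$ and $T$, let $K\boxtimes T$ be the simplicial complex whose vertices are the pairs of vertices $(x,p)$, and whose simplices are the sets of pairs which project to a simplex $\sigma$ of $K$ and to a simplex $\tau$ of $T$. If the first projection is injective, we speak of a \emph{labelled simplex}: it is a copy of $\sigma$ whose vertices carry labels $p$. The acyclic carrier theorem provides an augmented chain map
$$a:C_*(K\boxtimes T)\lto C_*(K\times T)$$
which sends each simplex to a chain of the corresponding cell $\sigma\times\tau$.

Number the vertices $x_1,\dots,x_R$ of $K$, and order those of $T$. To a point $t\in T$ with barycentric coordinates $(t_p)$ we associate the simplicial map $s_t:K\lto K\boxtimes T$ given by
\begin{equation}\label{sweep}
s_t(x_i)=(x_i,p),\qquad p\text{ the first vertex such that }\sum_{p'\leq p}t_{p'}\geq i/R .
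\end{equation}
If $t\in\tau$, all the labels are vertices of $\tau$. When $t$ ranges over a simplex of a fine enough subdivision of $T$, the map $s_t$ changes at no more than $\dim T$ vertices.

\section{Cartesian maps on complexes}\label{complexes}

We write $X=X_k(N,M)$. Belonging to $X$ is a local property, and it is preserved by composition with smooth maps $M\lto M$. An integrable form with integrable differential can be approximated in $L^1$, together with its differential, by forms which are smooth up to the boundary. Hence $u\circ\phi$ is Cartesian if $u$ is, whenever $\phi$ is a Lipschitz map between $n$-manifolds with $\phi_\sharp\d x\leq C\d x$. It depends continuously on $(u,\phi)$, provided that $C$ and the Lipschitz constant stay bounded and that $\phi$ and $\d\phi$ vary continuously in measure.

In particular, after making the metric a product near $\partial N$, we can extend every $u\in X$ by reflection to the double $\hat N$ of $\bar N$. (If $\partial N=\emptyset$, then $\hat N=N$.) We embed $\hat N$ in a Euclidean space, and denote by $h_\xi(x)$ the nearest point projection of $x+\xi$ to $\hat N$. For small $\xi$, the path $s\mapsto u\circ h_{s\xi}$ joins $u$ to $u\circ h_\xi$ in $X$. Maps are always represented by their approximate limit, and by a fixed point of $M$ where there is none.

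\subsection{Chain maps}

\begin{defn}
Let $P$ be a finite complex with convex cells. A Cartesian map $U$ on $P$ consists of a map $U\in W^{1,1}(\sigma,M)$ with $r_k(\d U)\in L^1(\sigma)$ for each cell $\sigma$, such that
\begin{equation}\tag{S}\label{S}
\int_\sigma\d\alpha\wedge U^*\chi+(-1)^{\deg\alpha}\alpha\wedge U^*\d\chi=\int_{\partial\sigma}\alpha\wedge U^*\chi
\end{equation}
for all $\chi\in\mE_k$ and all smooth forms $\alpha$ on $\sigma$ of degree $\dim\sigma-1-\deg\chi$. The right side is computed with the maps attached to the facets.
\end{defn}

Summing (\ref{S}) over the top cells, we see that a Cartesian map on a smooth triangulation of $\bar N$ belongs to $X$. For $d=\dim\sigma\leq k$, we define the rectifiable current $U_\#\sigma(\chi)=\int_\sigma U^*\chi$. Its mass is at most the \emph{area} $\int_\sigma\|\wedge_d\d U\|$. Taking $\alpha=1$ in (\ref{S}), we get $\partial U_\#\sigma=U_\#\partial\sigma$ for $d\leq k$, and $U_\#\partial\sigma\in Z$ for $d=k+1$. So $U$ induces an augmented chain map $U_\#:C_*(P)\lto D$.

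\begin{lem}\label{pull}
\emph{(a)} Let $u\in X$, and let $f_\xi:P\lto\hat N$ depend on a parameter $\xi$ in an open subset of a Euclidean space. Assume that $f_\xi(x)$ is smooth in $(x,\xi)$ on each cell, and is a submersion in $\xi$. Then, for almost all $\xi$, the map $u\circ f_\xi$ is Cartesian on $P$ and the chain rule holds on each cell.

\emph{(b)} The pull-back of a Cartesian map on $P$ by a projection $P\times Q\lto P$, or by a simplicial map, is Cartesian.
\end{lem}

\begin{proof}
(a) Approximate $u$ in $W^{1,1}(\hat N,\Rm^\nu)$ by smooth maps, with summable errors. Approximate in the same way $u^*\chi$ and its differential in $L^1$, for $\chi$ in a countable $C^1$-dense subset of $\mE_k$. Locally in $\xi$, we have $\int\!\!\int_\sigma\Phi\circ f_\xi\,\d\xi\leq C\int\Phi$ for all $\Phi\geq0$. So, for almost all $\xi$, the pull-backs of the approximations converge in $L^1$ on every cell, and we pass to the limit in the classical Stokes formula.

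(b) On a product cell, (\ref{S}) follows from Fubini's theorem when $\alpha$ is a product of forms on the factors. Sums of such forms are $C^1$-dense. Now let a simplex $\rho$ be mapped simplicially onto $\sigma$, and let $\rho_i$ be the faces above the vertices of $\sigma$. The map $(\lambda,(y_i))\mapsto\sum\lambda_iy_i$ from $\sigma\times\prod\rho_i$ to $\rho$ commutes with the maps to $\sigma$, and is a diffeomorphism of the interiors. Each open facet of $\rho$ is the diffeomorphic image of one open facet of the product. On the remaining facets the rank drops, and the pulled back integrand vanishes. Thus (\ref{S}) on $\rho$ follows from (\ref{S}) on the product.
\end{proof}

Let $K$ be a smooth triangulation of $\bar N$, and let $u\in X$. We apply (a) to $h_{(1-s)\xi+s\xi'}(x)$ on $K\times[0,1]$. For almost all small $(\xi,\xi')$, this gives a chain homotopy between $(u\circ h_\xi)_\#$ and $(u\circ h_{\xi'})_\#$, which we call the prism homotopy. Hence the class
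$$c(u):=[(u\circ h_\xi)_\#]\in\mH(\bar N)$$
is the same for almost all small $\xi$. It does not change when $K$ is subdivided.

\begin{lem}\label{weak}
If $u_i\lto u$ weakly in $X$, then $c(u_i)=c(u)$ for large $i$.
\end{lem}

\begin{proof}
It is enough to find such indices in every subsequence. There is a superlinear function $\ell$ such that $\int\ell(r_k(\d u_i))$ is bounded. By the theorems of Fubini and Fatou, for almost all $\xi$ there is a further subsequence along which $u_i\circ h_\xi\lto u\circ h_\xi$ in $L^1$ on each simplex, with uniformly integrable minors. By (A5), for $\dim\sigma\leq k$, the currents $z_i(\sigma)=(u_i\circ h_\xi)_\#\sigma-(u\circ h_\xi)_\#\sigma$ tend weakly to zero with bounded masses. By (A2) and induction on $\dim\sigma$, we find for large $i$ integral currents $y_i(\sigma)$, with masses tending to zero, such that $\partial y_i(\sigma)=z_i(\sigma)-y_i(\partial\sigma)$. They define a chain homotopy.
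\end{proof}

Send each vertex of a fine subdivision of $K$ to a vertex of $K$ at which its barycentric coordinate is largest. This defines a simplicial map $\psi$, which maps a neighborhood of each simplex of $K$ into that simplex.

\begin{lem}\label{thick}
If $U$ is Cartesian on $K$, then $v=U\circ\psi$ belongs to $X$, and $(v\circ h_\xi)_\#=U_\#$ for almost all small $\xi$.
\end{lem}

\begin{proof}
The first claim follows from Lemma \ref{pull}(b). Extend $\psi$ by reflection. For small $\xi$, the Lipschitz map $\psi\circ h_\xi$ sends every simplex of $K$ into itself, so it has degree one on each of them. The second claim follows from the chain rule and the area formula.
\end{proof}

\subsection{Realization of chain maps}

The next lemma is the reason why only the homology of $M$ matters.

\begin{lem}\label{ext}
Let $\sigma$ be a simplex of dimension $d\geq2$ and diameter $\epsilon$, and let $g$ be Cartesian on $\partial\sigma$.

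\emph{(a)} If $d>k+1$, or if $d=k+1$ and $g_\#\partial\sigma\in Z$, then $g$ has a Cartesian extension $w$ to $\sigma$.

\emph{(b)} Let $d\leq k$, let $S\in\bI_d(M)$ satisfy $\partial S=g_\#\partial\sigma$, and let $\theta>0$. Then $g$ has a Cartesian extension $w$ which is constant on some open set, satisfies $w_\#\sigma=S$, and has area at most $\bM(S)+\theta$.

In both cases, for $l\leq\min(k,d-1)$,
\begin{equation}\label{est}
\int_\sigma\|\wedge_l\d w\|\leq C\sum_{\sigma'}\epsilon^{d-\dim\sigma'}\int_{\sigma'}r_k(\d g),
\end{equation}
where the sum is over the proper faces and $C$ depends only on the shape of $\sigma$.
\end{lem}

\begin{proof}
Put the barycenter at $0$. Consider a map $w$ with integrable minors, which is $0$-homogeneous near $0$ and satisfies (\ref{S}) for the forms $\alpha$ vanishing near $0$. If we cut off an arbitrary $\alpha$ in the ball $B_r$, the derivative of the cut-off produces an error $O(r^{d-1-l}\sup_{B_r}|\alpha|)$, where $l=\deg\chi$. Therefore
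\begin{equation}\label{almost}
\text{(\ref{S}) holds if $l<d-1$, and also if $l=d-1$ and $\alpha(0)=0$.}
\end{equation}
For a map satisfying (\ref{almost}), it only remains to check (\ref{S}) for $l=d-1$ and $\alpha=1$.

(a) Let $w$ be the $0$-homogeneous extension of $g$. It satisfies (\ref{est}) by integration in polar coordinates, and (\ref{almost}) by Lemma \ref{pull}(b). The remaining case occurs only for $d=k+1$, where it is the hypothesis.

(b) Triangulate the collar between $\partial\sigma$ and $\frac12\partial\sigma$, compatibly with the cones over the faces, so that $\partial\sigma$ is not subdivided and $\frac12\partial\sigma$ is finely subdivided. Send each vertex $\lambda x$, $x\in\partial\sigma$, to a vertex of $\sigma$ at which the barycentric coordinate of $x$ is largest. We pull $g$ back by this simplicial retraction, and extend the result homogeneously to $\frac12\sigma$. We obtain a map $w_0$ of area zero which satisfies (\ref{est}) and (\ref{almost}). It is equal to a constant $y_0$ on $\Gamma\cap\frac12\sigma$, for some open cone $\Gamma$ with vertex $0$.

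Next we associate a \emph{petal} to each Lipschitz map $f$ from the closed unit ball $\bar B\subset\Rm^d$ to $M$. Fix $e\in\partial B$, and a Lipschitz path $\ell$ in $M$ with $\ell(0)=f(e)$ and $\ell=y_0$ on $[1/2,\infty)$. Let $\varphi$ be a Lipschitz map from the closed unit ball of $\Rm^{d-1}$ to $\partial B$, which sends the boundary to $e$ and the interior diffeomorphically to $\partial B\setminus\{e\}$. On a circular cone with polar coordinates $(z,r)$, $|z|<2$, $r>0$, the petal is
$$
(z,r)\longmapsto
\begin{cases}
f(\varphi(z))&\text{if }|z|\leq1,\ r\leq1,\\
f\big((2-r)\varphi(z)+(r-1)e\big)&\text{if }|z|\leq1,\ 1\leq r\leq2,\\
\ell\big(\max(|z|-1,r-2)\big)&\text{otherwise.}
\end{cases}
$$
This map is locally Lipschitz away from $0$, homogeneous near $0$, and equal to $y_0$ for $|z|\geq3/2$ or $r\geq5/2$. Its $d$-minors vanish outside the second region, where the argument of $f$ covers $B$ exactly once. So it has the same area as $f$ and, for the right orientation of $\varphi$, the same current. Replacing $r$ by $r/\lambda$ preserves both, and multiplies the integral of the $l$-minors by $\lambda^{d-l}$.

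By (A4), we can write $S=\sum_if_{i\#}\bar B$, with total area at most $\bM(S)+\theta$. We insert the petals of the $f_i$ in $w_0$, in disjoint subcones of $\Gamma$. We take the scales $\lambda_i$ so small that the petals fit in $\frac14\sigma$ and that (\ref{est}) persists. The maps with finitely many petals satisfy (\ref{almost}). They converge in $L^1$, with all their minors, to a map $w$, which therefore satisfies (\ref{almost}) and $w_\#\sigma=S$. The remaining case of (\ref{S}) is the equality $\partial S=g_\#\partial\sigma$.
\end{proof}

\begin{prop}\label{real}
Let $P_0\subset P$ be finite simplicial complexes, and let $U$ be Cartesian on $P_0$. Let $\gamma:C_*(P)\lto D$ be an augmented chain map extending $U_\#$. Then $U$ has a Cartesian extension to $P$ such that $U_\#$ is homotopic to $\gamma$. If $P_0=\emptyset$, we can have $\wedge_l\d U\in L^q$ on each simplex, for all $l\leq k$ and $q<1+1/l$.
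\end{prop}

\begin{proof}
Replacing $\gamma$ by $\gamma+\partial y+y\partial$, we can change by arbitrary boundaries its values on the simplices of a given dimension outside $P_0$. We first arrange that each such vertex is sent to a point. Since $\pi_1(M)\lto H_1(M;\Zm)$ is onto, we can then arrange that each such edge is sent to a Lipschitz path. This defines $U$ on the $1$-skeleton. We go on by induction with Lemma \ref{ext}, keeping $U_\#=\gamma$. In dimension $k+1$ the hypothesis of the lemma holds because $\gamma(\partial\sigma)=\partial\gamma(\sigma)=0$ in $D_k$.

If $P_0=\emptyset$, we can work with Lipschitz chains throughout, by (A1). Then finitely many petals are enough, and the $d$-minors are bounded on $d$-simplices. A homogeneous extension in dimension $d\geq l+1$ preserves the $L^q$ integrability of $l$-minors when $lq<d$, hence when $q<1+1/l$.
\end{proof}

\section{Families of Cartesian maps}\label{families}

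In this section $k<n$, and $T$ is a finite simplicial complex of dimension at most $j$. A \emph{family} is a continuous map $F:T\lto X$.

\subsection{Local families}

A subset of $\bar N$ is a $(b,\epsilon)$-set if it is covered by $b$ balls of radius $\epsilon$. A family is \emph{$(b,\epsilon)$-local} if, on each simplex of some subdivision of $T$, the maps $F(t)$ agree outside a $(b,\epsilon)$-set. The constants $C$ below depend only on $N$, $M$, $b$ and $j$, and $\epsilon$ is always assumed small enough in terms of these data. We call a set \emph{small} if it is a $(C,C\epsilon)$-set; the constant is increased only a bounded number of times. Finally, $\omega_u(\epsilon)$ is the supremum of $\int r_k(\d u)$ over the balls of radius $\epsilon$.

\begin{lem}\label{interp}
Let $T_0\subset T$ be a subcomplex containing all vertices, and let $F$ be a family on $T_0$. Assume that, for each simplex $\tau$ of $T$, the maps $F(t)$, $t\in\tau\cap T_0$, agree outside a $(b,\epsilon)$-set. Then $F$ extends to a family on $T$ whose maps agree outside a small set on each simplex. Moreover, for all $\tau$ and all $u\in X$,
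$$\sup_\tau\dist(F,u)\leq C\sup_{\tau\cap T_0}\dist(F,u)+C\omega_u(\epsilon).$$
\end{lem}

\begin{proof}
By reflection and restriction, we may assume that $N$ is closed. By induction on the skeleta, it is enough to extend $F$ from $\partial\tau$ to $\tau$. After merging balls, the maps $F(t)$, $t\in\partial\tau$, agree outside at most $C$ balls of radius at most $C\epsilon$, whose doubles are disjoint.

Rescale such a ball to the unit ball, and write $|x|=2^{-\lambda}$. Let $\zeta(\lambda)=\lambda$ for $\lambda\leq0$, and $\zeta(\lambda)=-\dist(\lambda,2\Zm)$ for $\lambda\geq0$. For $s\geq0$, let $\phi_s$ be the radial map which replaces $\lambda$ by
$$\zeta(\lambda)\ \text{ if }\lambda\leq s,\qquad\zeta(2s-\lambda)\ \text{ if }s\leq\lambda\leq2s,\qquad\lambda-2s\ \text{ if }\lambda\geq2s .$$
Then $\phi_0$ is the identity, and $v\circ\phi_s\in X$ is continuous in $(v,s)$. The region $0\leq\lambda\leq2s$ is folded into the annulus $1\leq|x|\leq2$. For $0\leq l\leq k$, the part of this region where $i\leq\lambda\leq i+1$ contributes at most $C2^{-i(n-l)}\int_{B_2}\|\wedge_l\d v\|$ to the integral of $\|\wedge_l\d(v\circ\phi_s)\|$. The region $\lambda\geq2s$ contributes at most $C2^{-2s(n-l)}\int_{B_1}\|\wedge_l\d v\|$.

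We do this in all the balls at once. Since $k<n$, the maps $F(t)\circ\phi_s$ converge in $X$ as $s\lto\infty$, uniformly in $t\in\partial\tau$. The limit involves only the values of $F(t)$ outside the balls, so it does not depend on $t$. This extends $F$ to the cone $\tau$ over $\partial\tau$. Nothing has changed outside the doubled balls, and inside them the integral of $r_k$ has been multiplied by at most $C$. The estimate follows.
\end{proof}

\subsection{The class of a local family}

Let $F$ be $(b,\epsilon)$-local, with $T$ subdivided accordingly. Take a triangulation $K$ of $\bar N$ of mesh less than $\epsilon$, and a generic $\xi$ with $|\xi|<\epsilon$. We say that a chain map $\gamma:C_*(K\times T)\lto D$ is \emph{adapted} to $F$ if
\begin{itemize}
\item $\gamma(\sigma\times p)=(F(p)\circ h_\xi)_\#\sigma$ for each vertex $p$ of $T$;
\item for each $\tau$ of positive dimension, the union of the $\sigma$ such that $\gamma(\sigma\times\tau)\neq0$ is small.
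\end{itemize}

\begin{lem}\label{adapt}
Adapted chain maps exist. Their class $c(F)\in\mH(\bar N\times T)$ depends only on $F$, and is invariant under $(b,\epsilon)$-local homotopies.
\end{lem}

\begin{proof}
We show that an adapted map over a subcomplex extends over $T$. Suppose it is defined over $\partial\tau$. Then $z(\sigma)=\gamma(\sigma\times\partial\tau)$ is a chain map which raises degrees by $\dim\tau-1\geq0$. It vanishes on the subcomplex $K_1$ of simplices which avoid some small set. Cover the other simplices by a small disjoint union $O$ of open balls and of half-balls at the boundary. Let $K_2$ consist of the simplices which avoid $O$.

The map $C_*(K,K_2)\lto C_*(K,K_1)$ factors, up to homotopy, through the singular complex of the pair $(\bar N,\bar N\setminus O)$. That complex is homotopy equivalent to a free group placed in degree $n$, while $D_l=0$ for $l\geq n$. Hence $z=\partial y+y\partial$ with $y=0$ on $K_2$, and we set $\gamma(\sigma\times\tau)=(-1)^{\dim\sigma}y(\sigma)$.

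Applied to $T\times[0,1]$, this shows that the class is invariant under local homotopies, and that it depends neither on $\gamma$ nor on the subdivision of $T$. An adapted map for a subdivision of $K$ gives one for $K$. Finally, to pass from $\xi$ to $\xi'$, let $y$ be the prism homotopy of $F(p)$ on the cells $\sigma\times p$, and zero on the other cells. The prism homotopies of adjacent vertices agree outside a small set, so $\gamma+\partial y+y\partial$ is adapted for $\xi'$.
\end{proof}

\begin{prop}\label{loc}
\emph{(a)} There is $b_0$, depending only on $j$ and $N$, such that every element of $\mH(\bar N\times T)$ is the class of a $(b_0,\epsilon)$-local family, with $\epsilon$ as small as we please.

\emph{(b)} Two $(b,\epsilon)$-local families with the same class are homotopic.
\end{prop}

\begin{proof}
(a) Let $\gamma$ represent the class on $K\times T$, with $K$ fine. By Proposition \ref{real}, there is a Cartesian map $U$ on $K\boxtimes T$ with $U_\#$ homotopic to $\gamma a$. At the vertices $q$ of a fine subdivision $T'$ of $T$, we set $F(q)=U\circ s_q\circ\psi$. On each simplex of $T'$, these maps agree outside the stars of $j$ vertices of $K$. Lemma \ref{interp} extends them to a local family.

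Let $\tilde s:C_*(K\times T')\lto C_*(K\boxtimes T)$ be an augmented chain map which sends $\sigma\times\tau'$ into the simplex spanned by the $s_q(\sigma)$, for $q$ a vertex of $\tau'$. It sends $\sigma\times q$ to $s_q(\sigma)$. If $\dim\tau'>0$ and these $s_q$ agree on $\sigma$, then $\tilde s(\sigma\times\tau')=0$ for dimensional reasons. So $U_\#\tilde s$ is adapted to $F$, by Lemma \ref{thick}. Since $a\tilde s$ is carried by the cells of $K\times T$, it is a homotopy inverse of the subdivision operator. Hence $c(F)=[\gamma]$.

(b) We regard the two families as one family $F$ on the ends $T_0$ of a triangulation $T^*$ of $T\times[0,1]$. By hypothesis, there is an augmented chain map $\gamma$ on $K\times T^*$ which is adapted over $T_0$. For each simplex $\tau\subset T_0$, choose a small set $S_\tau$ such that, whenever $\sigma$ avoids $S_\tau$,
\begin{itemize}
\item the maps $F(t)\circ h_\xi$, $t\in\tau$, agree near $\sigma$;
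\item $\gamma=(F(p)\circ h_\xi)_\#\,{\rm pr}_\#$ on $C_*(\sigma\times\tau)$, where $p$ is any vertex of $\tau$ and ${\rm pr}$ is the projection to $\sigma$.
\end{itemize}
We can take $S_\tau$ increasing with $\tau$, and empty when $\tau$ is a vertex.

Let $P_0\subset K\boxtimes T^*$ consist of the labelled simplices $\rho$ whose labels span a simplex $\tau\subset T_0$ and whose base $\sigma$ avoids $S_\tau$. This is a subcomplex, on which we define $U=F(p)\circ h_\xi$, with $p$ any label. By induction on the dimension, ${\rm pr}_\#a(\rho)=\sigma$. Hence $U_\#=\gamma a$ on $P_0$, and Proposition \ref{real} extends $U$ to $K\boxtimes T^*$.

For $t,q\in\tau\subset T_0$, the maps $U\circ s_q$ and $F(t)\circ h_\xi$ agree outside a small set depending only on $\tau$. So Lemma \ref{interp} applies to a fine subdivision of $T^*$, with the values $F(t)\circ h_\xi$ on $T_0$ and $U\circ s_q$ at the other vertices $q$. It gives a homotopy between the two families composed with $h_\xi$, hence between the families themselves.
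\end{proof}

\subsection{Approximation}

The maps of a general family need not have a good skeleton in common. We therefore let the skeleton move with the parameter.

\begin{lem}\label{frag}
Given a family $F$ and $\eta>0$, there is $\delta>0$ with the following property. Let $G:T\lto X$ be a map, not necessarily continuous, with $\dist(G(t),F(t))\leq\delta$ for all $t$, and let $T_1$ be a subdivision of $T$. Then there are maps $v_t\in X$, $t\in T$, such that
\begin{itemize}
\item[(i)] $\dist(v_t,F(t))\leq\eta$;
\item[(ii)] on each simplex of some subdivision of $T_1$, the $v_t$ agree outside a $(j,\eta)$-set;
\item[(iii)] if the maps $G(t)$ agree outside a set $S$ for $t$ in a simplex $\tau$ of $T_1$, then the $v_t$, $t\in\tau$, agree with them outside the $\eta$-neighborhood of $S$.
\end{itemize}
\end{lem}

\begin{proof}
We may again assume that $N$ is closed. We shall choose $\theta$, $\Lambda$, $\epsilon$ and $\delta$ in this order. Given $\theta>0$, the compactness of $F(T)$ provides $\Lambda\geq1$ such that $\int(r_k(\d F(t))-\Lambda)_+\leq\theta$ for all $t$. Let $K$ be a triangulation of $N$ whose simplices, rescaled by $1/\epsilon$, belong to a fixed finite list. Freudenthal's subdivisions \cite{Fr} of a smooth triangulation give such $K$ for arbitrarily small $\epsilon$.

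Subdivide $T_1$ so that $F$ oscillates by less than $\delta$ on each simplex, and let $T'$ be the barycentric subdivision of the result. Order its vertices by increasing dimension of the simplices of which they are the barycenters. Then each vertex is the last vertex of at most $A=A(j)$ simplices. For each vertex $p$, set $u_p=G(p)$ and
$$\Phi_p=(r_k(\d u_p)-\Lambda)_+,\qquad
\Psi_p=\sum_{p'}\Big(|u_p-u_{p'}|\,r_k(\d u_p)+\sum_{l=1}^k\|\wedge_l\d u_p-\wedge_l\d u_{p'}\|\Big),$$
where $p'$ ranges over the neighbors of $p$ which precede it. For $\delta\leq\theta$ we have $\int\Phi_p\leq2\theta$. By the uniform integrability of the $r_k(\d F(t))$, we also have $\int\Psi_p=o(1)$. Here and below, $o(1)$ tends to zero with $\delta$ when $\theta,\Lambda,\epsilon$ are fixed, uniformly in all other choices.

\medskip\noindent\emph{Step 1: the skeleta.}
We shall choose for each vertex $p$ a vector $\xi_p$ in the ball $\Xi$ of radius $c_0\epsilon$, where $c_0$ is a small constant. Given a labelled simplex $\rho$ of $K\boxtimes T'$ with base $\sigma$, let $\xi(x)$ be the affine function on $\sigma$ which equals $\xi_p$ at the vertices labelled $p$. We set
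$$g_\rho(x)=h_{\xi(x)}(x),\qquad\langle\Phi\rangle_\rho=\epsilon^{n-\dim\sigma}\int_\sigma\Phi\circ g_\rho .$$
We claim that the $\xi_p$ can be chosen so that the following holds for each simplex $\tau$ of $T'$, with first vertex $p$. The map $u_p\circ g_\rho$ is Cartesian for all $\rho$ with labels in $\tau$, and, summing over these $\rho$,
\begin{equation}\label{good}
\sum_\rho\langle\Phi_p\rangle_\rho\leq C\theta,\qquad\sum_\rho\langle\Psi_p\rangle_\rho=o(1).
\end{equation}

Consider first $j+1$ abstract labels, with independent vectors uniformly distributed in $\Xi$. At each $x\in\sigma$, one label has weight at least $1/(n+1)$. So the law of $g_\rho(x)$ has density at most $C\epsilon^{-n}$, and is supported in the ball of radius $C\epsilon$ about $x$. The expectation of $\sum_\rho\langle\Phi\rangle_\rho$ is thus at most $C\int\Phi$. By Markov's inequality and Lemma \ref{pull}(a), for suitable constants in (\ref{good}), the conditions attached to $p$ hold outside a set $E_p\subset\Xi^{j+1}$ of probability at most $(2A)^{-j-2}$.

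Now choose the $\xi_p$ in increasing order. For each simplex $p_0<\dots<p_r$, we require that the conditional probability of $E_{p_0}$, given that the first coordinates are $\xi_{p_0},\dots,\xi_{p_r}$, be at most $(2A)^{r-j-1}$. When we come to $\xi_p$, there are at most $A$ new requirements. By Markov's inequality, each one excludes a proportion at most $1/(2A)$ of $\Xi$, so a choice is possible. In the end, each tuple $(\xi_{p_0},\dots,\xi_{p_r})$ has a completion outside $E_{p_0}$. This proves the claim.

\medskip\noindent\emph{Step 2: a Cartesian map on the labelled simplices.}
Let $p(\rho)$ be the smallest label of $\rho$, and let $u^\rho=u_{p(\rho)}\circ g_\rho$. We build $U$ by induction on $d=\dim\rho$, in such a way that
\begin{gather}
\bM(U_\#\rho-u^\rho_\#\rho)=o(1)\qquad\text{if }d\leq k,\label{mass}\\
\epsilon^{n-d}\int_\rho r_k(\d U)\leq C\Lambda\epsilon^n+C\sum_{\rho'\subset\rho}\langle\Phi_{p(\rho')}\rangle_{\rho'},\label{energy}
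\end{gather}
where the sum is over all faces, including $\rho$. If the maps $u_p$ given by the labels of $\rho$ coincide on the image of $g_\rho$, we set $U=u^\rho$. This is consistent, since the faces of $\rho$ have the same property. It covers the simplices with a single label, in particular the vertices.

On any other edge, the end values of $u^\rho$ are within $o(1)$ of the required ones, by (\ref{good}). We add short geodesics and reparametrize. Now let $2\leq d\leq k+1$, and let $\rho'$ be a facet of $\rho$. By (\ref{good}), the currents $u^\rho_\#\rho'$ and $u^{\rho'}_\#\rho'$ have masses bounded independently of $\delta$, and their values on a form $\chi$ differ by $o(1)\|\chi\|_{C^1}$. By (\ref{mass}) and (A2),
$$U_\#\partial\rho-u^\rho_\#\partial\rho=\partial S_\rho,\qquad\bM(S_\rho)=o(1).$$
If $d\leq k$, we apply Lemma \ref{ext}(b) to the current $u^\rho_\#\rho+S_\rho$. If $d=k+1$, we have $U_\#\partial\rho\in Z$. In this case, and for all larger $d$, we apply Lemma \ref{ext}(a). For small $\delta$, the bound (\ref{energy}) follows from (\ref{est}) and from the bound on the area.

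\medskip\noindent\emph{Step 3: the maps $v_t$.}
Number the vertices of $K$ by increasing distance from a point of $N$, and define $s_t$ by (\ref{sweep}), for $t\in T'$. Let $g_t:N\lto N$ be equal to $g_{s_t(\sigma)}$ on each $\sigma$. The map $g_t-{\rm id}$ has Lipschitz constant at most $Cc_0$. For small $c_0$, the $g_t$ are therefore uniformly bi-Lipschitz homeomorphisms. We set
$$v_t=U\circ s_t\circ g_t^{-1}\in X .$$
Changing the label of a vertex changes $v_t$ only within distance $C\epsilon$ of this vertex. This gives (ii) for small $\epsilon$. Property (iii) follows from the first case of Step 2.

If $s_t(\sigma)$ has a single label $p$, then $v_t=u_p$ on $g_t(\sigma)$. At most $j+1$ labels occur, and each satisfies $\dist(u_p,F(t))\leq2\delta$. The other simplices, and the union $W$ of their images, lie in $j$ shells of width $C\epsilon$ about distance spheres. Such spheres are null sets, so these shells have volume at most some $V(\epsilon)$ which tends to zero with $\epsilon$. We sum (\ref{energy}) over these simplices, and apply (\ref{good}) to each face of the simplex of $T'$ which carries $t$. We get
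$$\int_Wr_k(\d v_t)+r_k(\d F(t))\leq C\Lambda V(\epsilon)+C\theta .$$
Hence $\dist(v_t,F(t))\leq C(\theta+\Lambda V(\epsilon)+\delta)$, which gives (i).
\end{proof}

\begin{cor}\label{approx}
For each $b$ there is $b'$ with the following property. Given a family $F$ on $T$ and $\eta>0$, there is $\delta>0$ such that every $(b,\delta)$-local family on a subcomplex $T_0$ which is $\delta$-close to $F$ extends to a $(b',\eta)$-local family on $T$ which is $\eta$-close to $F$.
\end{cor}

\begin{proof}
Let $G$ be the given family on $T_0$, and $F$ elsewhere. Let $T_1$ extend a subdivision of $T_0$ on which $G$ is local. Apply Lemma \ref{frag} with some $\eta'$ much smaller than $\eta$, taking $\delta\leq\eta'$. On a fine subdivision, keep $G$ on $T_0$ and take $v_q$ at the other vertices $q$. By (ii) and (iii), Lemma \ref{interp} applies. The extension is $\eta$-close to $F$ by (i), because $\omega_{F(t)}(r)\lto0$ as $r\lto0$, uniformly in $t$.
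\end{proof}

\section{Bubbles}\label{bubbles}

We now consider $X=X_n(N,M)$. The proof of Lemma \ref{interp} fails here, since area is invariant under scaling.

A \emph{bubble} is a map $\beta:\Rm^n\lto M$ which belongs to $X_n$ on each ball and is equal to a constant $y_0$ outside a compact set. It has an area and a current $\beta_\#\Rm^n$. We call it \emph{trivial} if it is joined to $y_0$ by a continuous path of bubbles, all equal to $y_0$ outside a fixed compact set.

\begin{lem}\label{small}
There is $\epsilon_0>0$ such that each bubble of area less than $\epsilon_0$ is trivial.
\end{lem}

\begin{proof}
After dilating $M$, we may assume that the nearest point projection $\Pi$ is smooth on the $5\sqrt\nu$-neighborhood of $M$. For $y\in\Rm^\nu$, let $\varrho(y)$ be the $n$-th smallest of the numbers $\dist(y_i,\Zm)$. It is comparable to the distance to a periodic union of planes of codimension $n$. Let $\mu$ be the image by $\beta$ of the measure $\|\wedge_n\d\beta\|\d x$. We claim that, after translating $M$ and $\beta$, we have $\varrho(y_0)>0$, $\varrho\circ\beta>0$ almost everywhere, and
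\begin{equation}\label{center}
\int\frac{\|\wedge_l\d\beta\|}{(\varrho\circ\beta)^l}<\infty\quad(1\leq l<n),\qquad\mu\{\varrho\leq s\}=o(s^n)\quad(s\lto0).
\end{equation}
By Fubini's theorem, all the conditions but the last hold for almost all translations. By (A4), $\mu$ is concentrated on a set of $n$-dimensional measure less than $\epsilon_0$. So its projection to each coordinate torus $\Rm^n/\Zm^n$ has density zero outside a set of measure less than $\epsilon_0$. If $\binom\nu n\epsilon_0<1$, the last condition therefore holds for a set of translations of positive measure.

Let $\tilde\varrho$ be Lipschitz, smooth where it is positive, with $\varrho/4\leq\tilde\varrho\leq\varrho/2$. Let $\lambda$ be smooth and nondecreasing, equal to $1/2$ near $0$ and to the identity on $[1,\infty)$. For $0<s\leq1$, the functions $\varrho_s=s\lambda(\tilde\varrho/s)$ are smooth, uniformly Lipschitz, and comparable to $\max(s,\varrho)$. Let $E(\cdot,r)$ be the integer part function, mollified at scale $r$ with a kernel supported in $[-1,1]$. We define smooth maps of $\Rm^\nu$ by
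$$\Theta_s(y)_i=E\big(y_i,\varrho_s(y)\big).$$
They satisfy $|\Theta_s(y)-y|\leq2\sqrt\nu$ and $\|\d\Theta_s\|\leq C/\max(s,\varrho)$. Where $\tilde\varrho>s$, the map $\Theta_s$ does not depend on $s$. It has rank less than $n$ there, because at least $\nu-n+1$ of its coordinates are locally constant.

Set $\beta_s=\Pi\big(\Theta_s\circ\beta-\Theta_s(y_0)+y_0\big)$. This is a continuous path of bubbles, and the segment from the identity to $\Theta_1$ joins $\beta$ to $\beta_1$. As $s\lto0$, the maps $\beta_s$ and their minors of order $l<n$ converge in $L^1$, by (\ref{center}) and dominated convergence. The area of $\beta_s$ is at most $Cs^{-n}\mu\{\varrho\leq4s\}$, which tends to zero. So the path ends at a bubble $\beta_0$ of area zero. Finally, $\beta_0(x/s)$ converges to $y_0$ as $s\lto0$.
\end{proof}

\begin{lem}\label{neck}
Let $u,w\in X$ agree outside a compact subset of a coordinate unit ball $B$, and let $w$ be constant near the center. Let $\beta$ be the bubble equal to $u$ in $B$ and to $w(x/|x|^2)$ outside. If $\beta$ is trivial, then $u$ and $w$ are joined by a path which is constant outside $B$.
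\end{lem}

\begin{proof}
For $0<s\leq1$, let $u_s$ be $\beta(x/s^2)$ for $|x|\leq s$, and $w$ elsewhere. Then $u_1=u$. For $s<1$, the map $u_s$ is obtained near $|x|=s$ by reflecting $w$ in this sphere, so it belongs to $X$. The path is continuous. For small $s$, the map $u_s$ is $w$ with a tiny copy of $\beta$ inserted in a ball where $w$ is constant. We contract this copy there.
\end{proof}

The current of this bubble is $u_\#B-w_\#B$, and its area is the sum of the areas of $u$ and $w$ in $B$.

\begin{prop}\label{crit}
A bubble whose current is the boundary of an integral current is trivial. If $u,v\in X$ agree outside a compact subset of a coordinate ball $B$, and if $u_\#B-v_\#B$ is such a boundary, then $u$ and $v$ are joined by a path.
\end{prop}

\begin{proof}
Let $\beta$ have current $\partial S$. The boundary of a Lipschitz $(n+1)$-simplex is the current of a null-homotopic Lipschitz bubble based at $y_0$. Such a bubble is trivial, as one sees by smoothing it in $W^{1,n}$. By (A3), after inserting finitely many of them where $\beta=y_0$, we may assume that the current of $\beta$ has mass less than $\epsilon_0/4$.

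The measure $\mu$ of the proof of Lemma \ref{small} has no atoms. Cut $M$ into finitely many Borel sets $E_i$ with $\mu(E_i)<\epsilon_0/4$, and let $\Omega_i$ be their preimages in a large ball. Since $\beta_\#\Omega_i$ is the restriction of $\beta_\#\Rm^n$ to $E_i$, we have $\sum\bM(\beta_\#\Omega_i)<\epsilon_0/4$.

The $\Omega_i$ can be approximated in measure by disjoint smoothly embedded simplices $\sigma_i$. Indeed, we first approximate them by finite unions of disjoint closed balls. Since $n\geq2$, we can join the balls of each index into one disc by thin disjoint tubes, and we then fill most of each disc with a simplex. After a generic translation, $\beta$ is Cartesian on each $\sigma_i$. If the approximation is good enough, the area of $\beta$ in $\sigma_i$ is less than $\epsilon_0/3$, and
$$\sum_i\bM(\beta_\#\sigma_i)+\int_{\Rm^n\setminus\bigcup\sigma_i}\|\wedge_n\d\beta\|<\epsilon_0/2 .$$
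One simplex at a time, we replace $\beta$ in $\sigma_i$ by the extension of Lemma \ref{ext}(b) with current $\beta_\#\sigma_i$, taking $\theta$ very small. The result is still a bubble, by (\ref{S}). Each replacement is achieved by a path, by Lemmas \ref{neck} and \ref{small}, applied in a coordinate ball slightly larger than $\sigma_i$ and centered where the new map is constant. The final bubble has area less than $\epsilon_0$, so it is trivial.

For the second claim, take a generic embedded simplex $\sigma\subset B$ whose interior contains the compact set. Let $w$ be obtained from $u$ by the same replacement in $\sigma$. The bubbles of the pairs $(u,w)$ and $(v,w)$ have currents $0$ and $v_\#B-u_\#B$. They are trivial, and Lemma \ref{neck} joins both $u$ and $v$ to $w$.
\end{proof}

\section{Conclusion}\label{conclusion}

\subsection{Proof of Theorem \ref{type}}

Let $F:T\lto X$ be a family. By Corollary \ref{approx} with $T_0=\emptyset$, it is the uniform limit of $(b,\epsilon_i)$-local families $F_i$, where $b$ is fixed and $\epsilon_i\lto0$. We apply the corollary again, to the constant homotopy on $T\times[0,1]$. For large $i$, it joins $F_i$ to $F_{i+1}$ by $(b',\epsilon_i')$-local homotopies which converge uniformly to $F$, with $\epsilon'_i\lto0$. Their concatenation shows that $F_i$ is homotopic to $F$. By Lemma \ref{adapt}, the class $c(F_i)$ is eventually constant; we denote it by $\bar c(F)$. The same argument, applied to an arbitrary homotopy, shows that $\bar c(F)$ depends neither on the sequence nor on the choice of $F$ in its homotopy class. We have defined a map on free homotopy classes,
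$$\bar c:[T,X]\lto\mH(\bar N\times T).$$
It is natural in $T$, because local families and adapted chain maps can be pulled back by simplicial maps. It is injective by Proposition \ref{loc}(b).

To see that it is onto, let $F$ be given by Proposition \ref{loc}(a), with $\epsilon$ small. Build the $F_i$ from Lemma \ref{frag}, with $G=F$ and with a subdivision $T_1$ on which $F$ is local. By (iii) and Lemma \ref{interp}, $F_i$ is joined to $F$ by a $(C,C\epsilon)$-local homotopy for large $i$. Hence $\bar c(F)=c(F)$.

Let $Y$ be a simplicial complex weakly equivalent to the mapping space of the statement. This space is an H-group with countable homotopy groups, so we can take $Y$ countable, and its fundamental groups are abelian. By (\ref{alg}), we have natural bijections $[T,Y]\cong[T,X]$ for finite $T$. Exhausting $Y$ by finite subcomplexes and extending homotopies, we obtain a map $f:Y\lto X$ which induces them.

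It remains to take care of base points. The map $f$ is bijective on components. It is injective on each $\pi_j$, since a freely null-homotopic sphere is null-homotopic. Taking for $T$ a wedge of two circles, we see that any two elements of $\pi_1(X)$ are simultaneously conjugate to elements coming from $\pi_1(Y)$. So $\pi_1(X)$ is abelian, and $f$ is onto on $\pi_1$. Each element of $\pi_j(X)$ lies in the $\pi_1(X)$-orbit of an element of the image, and therefore in the image. Thus $f$ is a weak homotopy equivalence.\qed

\subsection{Proof of Theorem \ref{comp}}

We identify $\mH(\bar N)$ with the product of the statement by (\ref{alg}). Proposition \ref{real} and Lemma \ref{thick} show that each class is attained by a map with the required integrability. Lemma \ref{weak} gives the stability under weak limits, so $c$ is locally constant. We have to join two maps $u,v$ with the same class. For $k<n$ this is Proposition \ref{loc}(b), with $T$ a point.

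In the remaining case, take $K$ fine and $T=[0,1]$. A chain homotopy between $(u\circ h_\xi)_\#$ and $(v\circ h_\xi)_\#$ is a chain map $\gamma$ on $K\times T$. Proposition \ref{real}, applied to $\gamma a$, gives a Cartesian map $U$ on $K\boxtimes T$ with $U\circ s_0=u\circ h_\xi$ and $U\circ s_1=v\circ h_\xi$. The maps $U\circ s_t$ form a finite sequence, and two consecutive terms differ only in the star of a vertex $x$.

If this star meets $\partial N$, it lies in a coordinate half-ball. We compose both maps with an isotopy of embeddings which pushes $\bar N$ off the half-ball, after which they are equal. Otherwise the star lies in a coordinate ball. The two images of the oriented star in $K\boxtimes T$ then differ by the boundary of the join of the labelled link with the edge $[(x,0),(x,1)]$. So the two currents differ by a boundary, and Proposition \ref{crit} applies.\qed

\subsection{Null-Lagrangians and proof of Theorem \ref{BB}}

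From now on $k$ has its original value. An integrand which is affine in the minors of order at most $k$ is the same thing as an $n$-form $\omega$ on $N\times M$ of degree at most $k$ in the directions of $M$, twisted by the orientation of $N$. Its integral along $u$ is $I_\omega(u)=\int_N({\rm id},u)^*\omega$. For $\chi\in\mE_k$ and $\alpha$ compactly supported in $N$, the form $\d(\alpha\wedge\chi)$ belongs to $\mN_k$. Hence $\cart_k\subset X$.

We claim that each $\omega\in\mN_k$ is closed in the sense of distributions. In a product chart, the integral of $\omega$ on a $C^1$ graph is invariant under compactly supported variations. This property passes to translates, and then to mollifications. For a smooth form, the first variation shows that $i_Y\d\omega$ vanishes on the tangent $n$-vectors of graphs, for each vector $Y$ tangent to $M$. These $n$-vectors span all $n$-vectors, so $i_Y\d\omega=0$. Since $\d\omega$ has degree $n+1$, it is zero, and the claim follows.

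Averaging the pull-backs of $\omega$ by the $h_\xi$, and by similar diffeomorphisms of $M$, we approximate $\omega$ uniformly by smooth closed forms with compact support and with the same bound on the degree in $M$. The Hodge decomposition on $M$, with parameters in $N$, writes each of them as
$$\sum_i\alpha_i\wedge\chi_i+\d\omega'.$$
Here the $\chi_i$ are harmonic of degree at most $k$, the $\alpha_i$ are closed, $\omega'$ has degree less than $k$ in $M$, and all supports are compact. Since $\omega'$ is a $C^1$ limit of sums of products, $I_{\d\omega'}$ vanishes on $X$. So, if $u\in X$ and $u^*=\sum\lambda_if_i^*$, we obtain in the limit $I_\omega(u)=\sum\lambda_iI_\omega(f_i)=0$. Thus $u\in\cart_k$.

Conversely, suppose that $u^*$ is not in the span of the $f^*$. By Poincar\'e duality, there is a form $\omega=\sum\alpha_i\wedge\chi_i$ as above such that $I_\omega$ vanishes on smooth maps but not at $u$. It belongs to $\mN_k$, so $u\notin\cart_k$. Finally, by the approximation in Lemma \ref{pull}(a), the period of $u^*\chi$ on a cycle $z$ of $K$ is $(u\circ h_\xi)_\#z(\chi)$. So $u^*$ depends only on $c(u)$, and the first statement is proved.

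By \cite[Theorem 2]{BB}, an element $\eta\in\mG_k$ above $u$ has the form $\d x\otimes\delta_{u(x)}\otimes\Gamma_x$, and $\wedge_l\d u(x)$ is the mean of $\wedge_lv$ for $\Gamma_x$. A convergent sequence in $\mG_k$ is $r_k$-tight, so the underlying maps converge weakly. By Lemma \ref{weak}, the class of $u$ is a locally constant function of $\eta$. On the other hand, the segment from $\eta$ to the Young measure $\hat u$ of $u$ lies in $\mG_k$, and $u\mapsto\hat u$ is continuous. So the preimage of each component is path connected.\qed

\subsection{Minimizers}

We use the terminology of \cite{BB} for integrands.

\begin{cor}
Let $L$ be a $k$-convex and $k$-superlinear normal integrand. Then $\int_NL(x,u,\d u)\,\d x$ attains its infimum in each component of $\cart_k(N,M)$. All these infima are finite if $L\leq C(1+\sum_l\|\wedge_lv\|^{q_l})$ with $q_l<1+1/l$.
\end{cor}

\begin{proof}
Since $M$ is compact, the sublevels of $\eta\mapsto\int L\,\d\eta$ in $\mG_k$ are $r_k$-tight. They are compact by \cite[Propositions 2 and 11]{BB}. Each component of $\mG_k$ is closed, so it contains a minimizing measure. By \cite[Corollary 6]{BB}, the underlying map has no larger action. The last claim follows from Theorem \ref{comp}.
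\end{proof}

\subsection{Some examples}

The space $\cart_2(B^3,S^2)$ is a $K(\Zm,2)$. The constant maps form a sphere $S^2$ in it, and the Hopf map $S^3\lto S^2$ becomes null-homotopic through Cartesian maps.

Let $M=\Tm^2$, and let $\bar N$ be $\Tm^2$ or $\Tm^2\times[0,1]$. The components of $X_2(N,M)$ are indexed by the pairs $(A,d)$, where the integer matrix $A$ is the action on $H_1$ and the integer $d$ is the action on $H_2$. Smooth maps satisfy $d=\det A$. Since the vectors $(1,A,\det A)$ span $\Rm^6$, all pairs occur in $\cart_2(N,M)$. So Cartesian maps need not respect cup products, and the corollary gives infinitely many local minimizers in components which contain no smooth map. A map in $W^{1,2}(\Tm^2,\Tm^2)$ still satisfies $d=\det A$, by density of smooth maps. Hence the exponent of Theorem \ref{comp} cannot be improved for $l=1$.

For $n\leq m$, the components of $X_n(S^n,M)$ are indexed by $H_n(M;\Zm)$. A map $S^2\lto\Tm^2$ of degree one is easy to describe. A disc covers the torus once, with its boundary running along the commutator of the two generators, and the complementary disc carries the homogeneous extension of this loop. The graph has no boundary, because the loop vanishes as a current. This map is not in $\cart_2(S^2,\Tm^2)$, since smooth maps have degree zero. So the definitions of \cite{BB} and \cite{GMS} differ on manifolds, and Theorem \ref{BB} measures the difference.

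In the same vein, $x/|x|$ is not in $\cart_1(B^2,S^1)$, because the pull-back of the angular form is not closed. The equality $\cart_1=W^{1,1}$ stated in \cite{BB} thus needs a hypothesis on the target. By Theorem \ref{BB}, it holds for closed $M$ when $H^1(M;\Rm)=0$.

\appendix
\section{Integral currents}

We denote the mass by $\bM$. The following facts are classical.

\medskip\noindent\textbf{(A1)} The map from Lipschitz singular chains to $\bI_*(M)$ induces an isomorphism in homology; see \cite{FF} and \cite[4.4.1]{Fe}.

\medskip\noindent\textbf{(A2)} If integral cycles of $M$ have bounded masses and converge weakly to zero, then they eventually bound integral currents of $M$ whose masses tend to zero. This follows from the compactness theorem and the isoperimetric inequality \cite[4.2.17, 4.4.2]{Fe}.

\medskip\noindent\textbf{(A3)} Given $S\in\bI_d(M)$ and $\theta>0$, there is a finite Lipschitz chain $S'$ in $M$ with $\bM(\partial S-\partial S')<\theta$. This is the approximation theorem \cite[4.2.20]{Fe}, followed by the projection to $M$.

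\medskip\noindent\textbf{(A4)} Let $w$ be a $W^{1,1}$ map from a $d$-dimensional domain to $M$, with finite area. Up to a null set, the domain is a countable union of sets on which $w$ is Lipschitz, so the area formula applies. The current of $w$ is thus integer rectifiable. The image of $\|\wedge_d\d w\|\d x$ is concentrated on a set whose $d$-dimensional measure is at most the area.

Conversely, let $S$ be an integer rectifiable $d$-current in $M$, and let $\theta>0$. Then $S=\sum_if_{i\#}\bar B$ for countably many Lipschitz maps $f_i$ from the unit $d$-ball to $M$, of total area at most $\bM(S)+\theta$. Indeed, $S$ is carried by countably many $C^1$ submanifolds of $M$. Vitali's theorem, applied at the Lebesgue points of the multiplicity, approximates $S$ in mass by a finite sum of $C^1$ discs whose total area is close to $\bM(S)$. One then repeats this with the remainder.

\medskip\noindent\textbf{(A5)} Let $w_i$ be uniformly bounded $W^{1,1}$ maps on an open simplex, whose graphs have no boundary over it. If $w_i\lto w$ in $L^1$ and all the minors of $\d w_i$ are uniformly integrable, then these minors converge weakly in $L^1$ to those of $\d w$; see \cite[Vol.~I, 3.3]{GMS} and \cite[Proposition 15]{BB}.

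\end{document}
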